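# An Integral Test for the Bracketing of a Density by Its Nearest Neighbor Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $g_{n,k}(x)$ be the kernel-type $k$ nearest neighbor (nn) estimator of a density $f$ on $\mathbf R^p$. We ask whether, for every large $n$, the estimates with $a_n\le k\le b_n$ fall on both sides of $f(x)$. We assume that $f$ is positive and satisfies a Hölder-type condition at $x$, and that the kernel is bounded, radially nonincreasing and has a suitable moment. The range must vary regularly, with $a_n\ge(\log n)^5$, $b_n/a_n\to\infty$, and $b_n$ at most of the order at which bias and standard deviation balance. The answer is then almost surely yes if $\sum n^{-1}(a_n/b_n)^\theta\log^2(b_n/a_n)$ converges, and almost surely no if it diverges. Here $\theta$ is a Gaussian persistence exponent determined by the kernel. It equals $1/2$ for the uniform kernel, and in the plane it equals $1/4$ for the Epanechnikov kernel and $3/16$ for the Gaussian kernel. The proof also gives the exact order of a capacity on Wiener space estimated by Csáki, Khoshnevisan and Shi.

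*AMS subject classifications:* 62G07, 60F15, 60G15.

*Key words and phrases:* density estimators, nearest neighbor, integral test, persistence exponent, Brownian sheet.

## 1. Introduction and Background

Let $X_1,X_2,\dots$ be independent points of $\mathbf R^p$ with density $f$. Fix $x$, and let $R_{n,k}$ be the distance from $x$ to its $k$th nearest neighbor among $X_1,\dots,X_n$. The estimator of Loftsgaarden and Quesenberry (1965) is

$$g^*_{n,k}(x)=\frac{k}{nc_0R_{n,k}^p},\tag{1.1}$$

where $c_0$ is the volume of the unit ball. It is the uniform kernel case of

$$g_{n,k}(x)=\frac1{nR_{n,k}^p}\sum_{i=1}^nK\left(\frac{x-X_i}{R_{n,k}}\right).\tag{1.2}$$

The size of the error of these estimators is well understood. Moore and Yackel (1977) studied consistency, and Mack and Rosenblatt (1979) found the bias and variance. Building on Kiefer (1972) and Hall (1981), Ralescu (1995) proved a law of the iterated logarithm (LIL). If $f$ is positive and Lipschitz at $x$, and $k_n$ grows regularly and at a suitable rate, then

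$$\limsup_{n\to\infty}\pm\sqrt{\frac{k_n}{2\log\log n}}\,[g^*_{n,k_n}(x)-f(x)]=f(x)\qquad\text{a.s.}$$

Later work controls many smoothing parameters or many test functions at once. See Einmahl and Mason (2005) for fixed bandwidths, and Viallon (2007) and Portier (2021) for nearest neighbors.

The two signs in the LIL say that the estimator moves from one side of $f(x)$ to the other as $n$ grows. In practice one has a single sample, computes $g_{n,k}(x)$ for many $k$, and examines the resulting curve. Must this curve cross the true value? Say that the range $[a_n,b_n]$ *brackets* $f(x)$ at time $n$ if

$$\min_{a_n\le k\le b_n}g_{n,k}(x)<f(x)<\max_{a_n\le k\le b_n}g_{n,k}(x).\tag{1.3}$$

When (1.3) holds, the interval spanned by the estimates covers $f(x)$, with no estimate of variance needed. Kuchibhotla *et al.* (2024) build confidence sets on the same idea from estimates on disjoint subsamples. Bounds on the size of the error cannot decide (1.3), since it fails through a long run of errors of one sign, however small. We have not found the question in the literature.

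Under the conditions of Sections 2 and 3, we show that (1.3) holds a.s. for all large $n$ if and only if

$$S(\theta)=\sum_n\frac1n\left(\frac{a_n}{b_n}\right)^{\theta}\log^2\frac{b_n}{a_n}<\infty.\tag{1.4}$$

In the LIL the kernel affects only a constant. Here it determines the exponent $\theta$, and with it the order of the shortest range that works. The number $\theta$ is the persistence exponent of a stationary Gaussian process. Such exponents go back to Slepian (1962); see also Dembo and Mukherjee (2015) and Feldheim *et al.* (2021).

The factor $\log^2(b_n/a_n)$ arises because every $n$ must be handled. The closest earlier result is due to Csáki, Khoshnevisan and Shi (1999). For the Brownian first passage time $T_1$ to level 1, and the Fukushima–Malliavin capacity, they proved

$$c\lambda^{-1/2}\le\operatorname{Cap}\{T_1>\lambda\}\le C\lambda^{-1/2}(\log\lambda)^3\log\log\lambda.\tag{1.5}$$

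An integral test needs the exact order of such a quantity. We obtain it from the log-concavity of Gaussian measures, by an argument that needs no Markov property in the smoothing parameter.

Section 2 treats the uniform kernel and closes the gap in (1.5). Section 3 extends the test to general kernels, gives the lower classes of the last crossing when the bias does not vanish, and bounds the error of the best $k$ in hindsight. The lemmas are proved in the Appendix.

## 2. The Integral Test, Uniform Kernel Case

Throughout, $f(x)>0$ and, for some $\alpha>0$,

$$\frac1{c_0\rho^p}\int_{\|u-x\|\le\rho}f(u)\,du=f(x)+O(\rho^\alpha)\qquad\text{as }\rho\to0.\tag{2.1}$$

This holds with $\alpha=1$ if $f$ is Lipschitz at $x$, and with $\alpha=2$ if $f$ is twice differentiable at $x$. Put $\gamma=\alpha/p$ and $\kappa_n=n^{2\alpha/(2\alpha+p)}$. At $k=\kappa_n$ the bias bound $(k/n)^\gamma$ equals $k^{-1/2}$. We consider integers $a_n\le b_n$ such that, for large $n$,

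$$\begin{gathered}a_n\ge(\log n)^5,\qquad b_n=O(\kappa_n),\qquad b_n/a_n\to\infty,\\ a_{n'}\asymp a_n\ \text{ and }\ b_{n'}\asymp b_n\quad\text{uniformly for }n\le n'\le3n.\end{gathered}\tag{2.2}$$

The letters $c,C$ denote positive nonrandom constants, which may change from line to line.

**Theorem 1.** *Assume (2.1) and (2.2).*

(a) *If $S(1/2)<\infty$, then a.s. the estimators $g^*_{n,k}$ satisfy (1.3) for all large $n$.*

(b) *If $S(1/2)=\infty$, then a.s. there are infinitely many $n$ for which $g^*_{n,k}(x)>f(x)$ for all $k\in[a_n,b_n]$. The same holds with the inequality reversed.*

*Proof.* We approximate the normalized error by a stationary Gaussian field, and then apply the Borel–Cantelli lemmas to blocks of sample sizes. The main estimate is stated in the generality needed in Section 3.

Let $Z(s,t)$ be a continuous centered Gaussian field on $\mathbf R^2$ with

$$EZ(s,t)Z(s',t')=e^{-|s-s'|/2}r(t-t'),\qquad r(0)=1,\qquad e^{-|t|/2}\le r(t)\le C_0e^{-|t|/2}.\tag{2.3}$$

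Put $P(m)=\Pr\{Z(0,t)\ge0\text{ for }0\le t\le m\}$. For a continuous function $h$ on a compact interval $I$, let

$$\|h\|_*=\sum_{i\in\mathbf Z}\ \max_{I\cap[i,i+1]}|h|,$$

where empty intersections contribute zero.

**Lemma 1.** *The limit $\theta=-\lim m^{-1}\log P(m)$ exists and lies in $(0,1/2]$. For every $L\ge1$ there is a constant $C_L$ with the following property. If $I$ has length $m\ge1$, $h\ge0$ and $\|h\|_*\le L$, then*

$$\Pr\{\exists s\in[0,1]:\ Z(s,\cdot)\ge-h\text{ on }I\}\le C_Lm^2e^{-\theta m},\tag{2.4}$$

$$\Pr\left\{\exists s\in[0,1]:\ Z(s,\cdot)\ge h\text{ on }I,\ \ Z(s,t)\ge L-\frac{\operatorname{dist}(t,I)}L\text{ for all }t\notin I\right\}\ge\frac{m^2e^{-\theta m}}{C_L}.\tag{2.5}$$

*Step 1: approximation.* Let $V_i=c_0f(x)\|X_i-x\|^p$, with order statistics $V_{n:k}$ and continuous distribution function $G$. By (2.1),

$$|G(w)-w|\le Cw^{1+\gamma}\qquad\text{for all }w>0.\tag{2.6}$$

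Write $N_n(w)=\#\{i\le n:V_i\le w\}$.

**Lemma 2.** *The $V_i$ can be defined together with a Brownian sheet $W$ so that a.s., uniformly in $w>0$,*

$$N_n(w)-nG(w)=W(n,w)+O\left(\log^2n+\sqrt{n\log n}\,\big(w^{(1+\gamma)/2}+w\big)\right).\tag{2.7}$$

*Moreover, a.s., uniformly in $a_n\le k\le b_n$,*

$$\log V_{n:k}=\log(k/n)+O((\log n)^{-2}).\tag{2.8}$$

Set

$$T_n(v)=\frac{N_n(v)}{nv},\qquad D_n(v)=\sqrt{nv}\,(T_n(v)-1),\qquad B(v)=\frac{G(v)}v-1,$$

and $Z(s,t)=e^{-(s+t)/2}W(e^s,e^t)$. Since $g^*_{n,k}(x)=f(x)T_n(V_{n:k})$, the error has the sign of $D_n(V_{n:k})$. By (2.6) and (2.7), $|B(v)|\le Cv^\gamma$ and

$$D_n(v)=Z(\log n,\log v)+\sqrt{nv}\,B(v)+O\left(\frac{\log^2n}{\sqrt{nv}}+\sqrt{\log n}\,\big(v^{\gamma/2}+v^{1/2}\big)\right).\tag{2.9}$$

This field satisfies (2.3) with $r(t)=e^{-|t|/2}$. By the arcsine law, $P(m)=\pi^{-1}\arcsin e^{-m/2}$, so $\theta=1/2$. The remaining steps use only (2.3), (2.8), (2.9), the bound on $B$ and the sign property, and we keep the symbol $\theta$.

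*Step 2: blocks.* Let $n_j=\lceil e^j\rceil$, and call $\{n_j,\dots,n_{j+1}\}$ the $j$th block. Let $J_n=[\log(a_n/n),\log(b_n/n)]$ and write $J_{n_j}=[t_j-m_j,t_j]$. By (2.2), there is a constant $d$ such that, for $n$ in block $j$, the endpoints of $J_n$ are within $d-1$ of those of $J_{n_j}$. Also $m_j\to\infty$. Hence

$$S(\theta)<\infty\iff\sum_jm_j^2e^{-\theta m_j}<\infty.$$

We have $\sqrt{nv}\,v^\gamma=(nv/\kappa_n)^{\gamma+1/2}$ and $ne^{t_j}=O(\kappa_n)$. So (2.9) gives, for $n$ in block $j$ and $t_j-m_j-d\le t\le t_j+d$,

$$|D_n(e^t)-Z(\log n,t)|\le C_1e^{(t-t_j)/2}+O(j^{-1/2})\qquad\text{a.s.},\tag{2.10}$$

with $C_1$ nonrandom.

By (2.3), $E[Z(s,t)-Z(s',t')]^2\le|s-s'|+|t-t'|$. Cover $[-2j,2j]^2$ by polynomially many squares of side $1$, and also of side $j^{-3/2}$, and apply Dudley's entropy bound and Borell's inequality to each. The Borel–Cantelli lemma shows that a.s., for all large $j$, on $[-2j,2j]^2$,

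$$|Z|\le C\sqrt{\log j},\qquad|Z(s,t)-Z(s',t')|\le j^{-1/2}\ \text{ if }\ |s-s'|+|t-t'|\le j^{-3/2}.\tag{2.11}$$

In each of the next two steps we choose an interval $I_j$ of length $\ell_j\le(3/\theta)\log j$, contained in $(-\infty,t_j+d]$, and use on it the function

$$h_j(t)=\ell_j^{-1}+2C_1e^{(t-t_j)/2}.$$

The norms $\|h_j\|_*$ are bounded by some $L\ge1$, and $j^{-1/2}=o(\ell_j^{-1})$.

*Step 3: convergence.* Take

$$\ell_j=\min\{m_j-2d,\ (3/\theta)\log j\},\qquad I_j=[t_j-d-\ell_j,\ t_j-d].$$

Then $\sum\ell_j^2e^{-\theta\ell_j}<\infty$, and $I_j\subset J_n$ throughout block $j$.

Suppose that $n$ is large, $j=\lfloor\log n\rfloor$, and $D_n(V_{n:k})\ge0$ for all $k\in[a_n,b_n]$. By (2.8), every $t\in I_j$ is within $O(j^{-2})$ of one of the points $\log V_{n:k}$. Thus (2.10) and (2.11) give $Z(\log n,\cdot)\ge-h_j$ on $I_j$. By (2.4) and stationarity, this happens a.s. for only finitely many $j$. The same argument applies to $-D_n$ and $-Z$, which proves (a).

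*Step 4: divergence.* Take $I_j=[t_j-m_j-d,\ t_j+d]$, so that $\ell_j=m_j+2d$. Discard those $j$ for which $\ell_j>(3/\theta)\log j$. They contribute a finite amount to $\sum\ell_j^2e^{-\theta\ell_j}$, so the sum over the retained $j$ diverges. Let $E_j$ be the event in (2.5) for $I_j$ and $h_j$, with $s\in[j,j+1]$. Then $\sum\Pr(E_j)=\infty$.

For $s\ge s'$, the process $Z(s,\cdot)-e^{-(s-s')/2}Z(s',\cdot)$ is independent of the field up to time $s'$. Hence linear functionals of two parts of the field separated by $u$ in the $s$ direction have correlation at most $e^{-u/2}$. For Gaussian systems the same bound then holds for all square integrable functionals (Kolmogorov and Rozanov, 1960). Therefore

$$\operatorname{Cov}(1_{E_i},1_{E_j})\le e^{-(|i-j|-1)/2}\sqrt{\Pr(E_i)\Pr(E_j)}.$$

It follows that $\operatorname{Var}\sum_{j\le N}1_{E_j}\le C\sum_{j\le N}\Pr(E_j)$. By Chebyshev's inequality, infinitely many $E_j$ occur a.s.

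If $E_j$ occurs at time $s$, put $n=\lceil e^s\rceil$. Then $n$ is in block $j$ and $|\log n-s|\le e^{-j}$. For large $j$, (2.10) and (2.11) give $D_n(e^t)>0$ for all $t\in I_j$. By (2.8), $I_j$ contains $\log V_{n:k}$ for all $k\in[a_n,b_n]$. Repeating the argument with $-Z$ completes the proof of (b). ∎

Lemma 1 also determines the order of the capacity in (1.5). With $O_s(u)=e^{-s/2}W(e^s,u)$, the capacity of a set $A$ of paths is

$$\operatorname{Cap}(A)=\int_0^\infty e^{-y}\Pr\{O_s\in A\text{ for some }s\in[0,y]\}\,dy.$$

**Corollary 1.** *As $\lambda\to\infty$, $\operatorname{Cap}\{T_1>\lambda\}\asymp\lambda^{-1/2}\log^2\lambda$.*

*Proof.* By stationarity, the capacity is comparable to the probability of hitting the set for some $s\in[0,1]$. By symmetry, the event to be hit is that $Z(s,t)>-e^{-t/2}$ for all $t\le\log\lambda$. Take $I=[0,\log\lambda]$. The upper bound is (2.4) with $h(t)=e^{-t/2}$. The lower bound is (2.5) with $h=0$ and $L=2$, since $2-|t|/2>-e^{|t|/2}$. ∎

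*Remarks.*

1. If (2.2) holds and $b_n/a_n\asymp(\log n)^2(\log\log n)^q$, then the range eventually brackets $f(x)$ if and only if $q>6$.

2. A run of one sign and of length $m$ has probability of order $e^{-\theta m}$ at a fixed $s$. By Lemma 1, it is about $m^2$ times more likely to occur at some $s\in[0,1]$. Looking only along a geometric sequence of sample sizes would therefore suggest the wrong condition $q>2$.

3. The restriction $a_n\ge(\log n)^5$ comes from the strong approximation in Lemma 2. We do not claim that it is necessary.

## 3. Kernel-Type NN Estimators

We now take $K(u)=K_0(\|u\|)$, where

$$K_0\ge0\text{ is bounded, nonincreasing and left continuous},\qquad\int K=1,\qquad\int\|u\|^\alpha K(u)\,du<\infty.\tag{3.1}$$

This covers the uniform, Epanechnikov, biweight and Gaussian kernels. Define

$$r_K(t)=e^{-t/2}\,\frac{\int K(u)K(e^{-t/p}u)\,du}{\int K^2(u)\,du}.$$

Let $\theta_K$ be the persistence exponent of the stationary Gaussian process with this correlation function, as in Lemma 1.

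**Theorem 2.** *Assume (2.1), (2.2) and (3.1). Then $0<\theta_K\le1/2$, and both parts of Theorem 1 hold for $g_{n,k}$, with $S(\theta_K)$ in place of $S(1/2)$.*

*Proof.* Put $\phi(v)=c_0K_0(v^{1/p})$ and $\sigma^2=\int_0^\infty\phi^2$. By (3.1), $\phi(v)=\nu([v,\infty))$ for a finite measure $\nu$ on $(0,\infty)$ with $\int z\,d\nu=1$ and $\int z^{1+\gamma}d\nu<\infty$. Redefine

$$T_n(v)=\frac1{nv}\sum_{i=1}^n\phi\left(\frac{V_i}v\right)=\frac1{nv}\int N_n(zv)\,\nu(dz),\qquad D_n(v)=\frac{\sqrt{nv}}\sigma\,(T_n(v)-1),$$

$$Z(s,t)=\frac{e^{-(s+t)/2}}\sigma\int W(e^s,ze^t)\,\nu(dz),\qquad B(v)=\frac1{\sigma v}\int[G(zv)-zv]\,\nu(dz).$$

Then $g_{n,k}(x)=f(x)T_n(V_{n:k})$. Integrating (2.6) and (2.7) at $w=zv$ against $\nu$ gives $|B(v)|\le Cv^\gamma$ and (2.9).

The field $Z$ is continuous by dominated convergence. Its covariance has the product form in (2.3), with the even function

$$r(t)=\sigma^{-2}e^{-t/2}\int_0^\infty\phi(v)\phi(ve^{-t})\,dv=r_K(t).$$

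For $t\ge0$ we have $\phi(v)\le\phi(ve^{-t})\le\phi(0)$. So the bounds in (2.3) hold with $C_0=\phi(0)/\sigma^2$. Lemma 1 and Steps 2–4 now apply without change. ∎

*Remarks.*

4. If $b_n/a_n\asymp(\log n)^{1/\theta_K}(\log\log n)^q$, bracketing eventually holds if and only if $q>3/\theta_K$. Since $\theta_K\le1/2$, no kernel satisfying (3.1) needs a shorter range than the uniform one.

5. For the Epanechnikov kernel in the plane, $\phi(v)=2(1-v)_+$. Thus $Z(0,t)$ has the sign of $A(e^t)$, where $A(y)=\int_0^yW(1,u)\,du$ is integrated Brownian motion. Sinai (1992) proved that $\Pr\{A\ge-1\text{ on }[0,y]\}\asymp y^{-1/4}$. Slepian's inequality then gives $P(\log y)\le Cy^{-1/4}$. Restarting at time 1 on the event $\{A(1)\ge1,\ W(1,1)\ge0\}$ gives the reverse bound. Hence $\theta_K=1/4$.

6. For the Gaussian kernel in the plane, $r_K(t)=\operatorname{sech}(t/2)$. This is the correlation function of the series $\sum\zeta_iy^i$, with independent standard normal coefficients, at $y=\tanh(t/2)$. FitzGerald *et al.* (2022) proved that this series has no root in $[-1+2\varepsilon,1-2\varepsilon]$ with probability asymptotic to $c\varepsilon^{3/8}$; see also Poplavskyi and Schehr (2018). The corresponding $t$-interval has length $2\log(1/\varepsilon)+o(1)$. Hence $\theta_K=3/16$.

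These examples give the following critical ratios. At each of them bracketing fails infinitely often, and any higher power of $\log\log n$ restores it.

| Kernel | $\theta_K$ | Critical $b_n/a_n$ |
|---|---|---|
| Uniform, any $p$ | $1/2$ | $(\log n)^2(\log\log n)^6$ |
| Epanechnikov, $p=2$ | $1/4$ | $(\log n)^4(\log\log n)^{12}$ |
| Gaussian, $p=2$ | $3/16$ | $(\log n)^{16/3}(\log\log n)^{16}$ |

We next allow $k$ to exceed the order $\kappa_n$. Suppose that the bias has a definite sign, in the sense that

$$\frac1{c_0\rho^p}\int_{\|u-x\|\le\rho}f(u)\,du=f(x)+(\beta+o(1))\rho^\alpha,\qquad\beta\ne0.\tag{3.2}$$

If $f$ is twice differentiable at $x$ and $\Delta f(x)\neq0$, this holds with $\alpha=2$ and $\beta=\Delta f(x)/(2p+4)$. For $\delta>0$, define the *last crossing*

$$\tau_n=\max\{k\le\delta n:\ \beta\,[g_{n,k}(x)-f(x)]\le0\},\qquad\max\emptyset=0.$$

**Theorem 3.** *Assume (3.1) and (3.2), and let $a_n$ and $b_n=\lceil\kappa_n\rceil$ satisfy (2.2). For every sufficiently small $\delta$,*

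$$\Pr\{\tau_n<a_n\text{ infinitely often}\}=\begin{cases}0&\text{if }S(\theta_K)<\infty,\\1&\text{if }S(\theta_K)=\infty.\end{cases}$$

*Proof.* The convergent case follows from Theorem 2. In the divergent case take $\beta>0$, the other sign being symmetric.

By (3.2), (2.6) and dominated convergence, there are $c_1>0$ and $v_0\in(0,1)$ such that $B(v)\ge2c_1v^\gamma$ for $v\le v_0$. Let $\delta<G(v_0)$. Then a.s., for large $n$, $V_{n:k}\le v_0$ for all $k\le\delta n$.

For $\kappa_n/n\le v\le v_0$, both $nv^{1+\gamma}$ and $nv^{2\gamma}$ exceed a positive power of $n$. So the remainder in (2.9) is $o(\sqrt{nv}\,v^\gamma)$ uniformly in this range, and for large $n$

$$D_n(v)\ge Z(\log n,\log v)+c_1(nv/\kappa_n)^{\gamma+1/2}.$$

Carry out Step 4 with $L\ge2/c_1$. It gives infinitely many $n$ with $D_n(e^t)>0$ on $I_j$. Now let $t\le\log v_0$ lie at distance $y>0$ to the right of $I_j$. Then $ne^t\ge e^y\kappa_n$, so the second condition in (2.5), together with (2.11), gives

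$$D_n(e^t)\ge L-y/L-j^{-1/2}+c_1e^{y/2}>0.$$

Hence $g_{n,k}(x)>f(x)$ for all $k\in[a_n,\delta n]$, and $\tau_n<a_n$. ∎

At a crossing, the error is at most one step of the curve $k\mapsto g_{n,k}(x)$. For a smooth kernel this step is far smaller than the typical error.

**Corollary 2.** *Let $K$ be the Epanechnikov kernel on $\mathbf R^p$, and let $f$ be positive and twice differentiable at $x$. For every $\varepsilon>0$,*

$$\min_{k\le n}|g_{n,k}(x)-f(x)|=O\left(n^{-6/(p+4)}(\log n)^{1+3/(2\theta_K)+\varepsilon}\right)\qquad\text{a.s.}$$

*In the plane the bound is $O(n^{-1}(\log n)^{7+\varepsilon})$.*

*Proof.* Take $\alpha=2$, $b_n=\lceil\kappa_n\rceil$ and $a_n=\lceil\kappa_n(\log n)^{-1/\theta_K-\varepsilon/2}\rceil$. By Theorem 2, for large $n$ there is a $k\in[a_n,b_n)$ such that $f(x)$ lies between $g_{n,k}(x)$ and $g_{n,k+1}(x)$.

Here $\phi(y)=(1+p/2)(1-y^{2/p})_+$. So $T_n$ is locally Lipschitz, and for almost every $v$

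$$vT_n'(v)=-(1+2/p)\,[T_n(v)-N_n(v)/(nv)].$$

Apply (2.10) and (2.11) to this kernel and to the uniform one. They show that $vT_n'(v)=O(\sqrt{a_n^{-1}\log\log n})$ on $[V_{n:k},V_{n:k+1}]$.

The largest spacing of a uniform sample is a.s. $O(n^{-1}\log n)$. Since $f$ is continuous at $x$, $G$ has a density bounded below near $0$. Hence $\log(V_{n:k+1}/V_{n:k})=O(a_n^{-1}\log n)$. Multiplying the two bounds gives the result. ∎

*Remark.*

7. Up to logarithms, the rate in Corollary 2 is the cube of the usual rate $n^{-2/(p+4)}$. The minimizing $k$ depends on $f(x)$, so this describes the family of estimates and is not a selection rule. We prove no matching lower bound.

## Appendix

We use the standard Gaussian inequalities and the Cameron–Martin formula as found in Ledoux and Talagrand (1991) and Bogachev (1998). Slepian's inequality is mostly needed in the following form. The probability that a Gaussian process stays above a given function on two index sets is at least the product of the two separate probabilities if the cross-covariances are nonnegative. It is at most that product if they are nonpositive.

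### A.1. Moving the barrier

Let $\xi=Z(0,\cdot)$, with $Z$ as in (2.3). For a compact interval $I$ and $h\in C(I)$, put

$$\Psi(h)=\log\Pr\{\xi+h\ge0\text{ on }I\}.$$

By continuity, $\xi$ stays above any given level on a short enough interval with positive probability. So $\Psi$ is finite, by Slepian's inequality. It is nondecreasing, and it is concave because Gaussian measures are log-concave (Borell, 1974). Being locally bounded, it is continuous.

Hence at each $h$ it has a supergradient, that is, a finite measure $\mu$ on $I$ such that

$$\Psi(h+g)\le\Psi(h)+\int g\,d\mu\qquad\text{for all }g\in C(I).\tag{A.1}$$

Monotonicity of $\Psi$ gives $\mu\ge0$.

Feldheim *et al.* (2021, Lemma 1.1) bound the effect of a constant change of level on the persistence probability. We need a local bound of this kind.

**Lemma 3.** *If $h\ge-L$, where $L\ge0$, then every supergradient at $h$ satisfies $\mu([i,i+1])\le C_L$ for all $i$, with $C_L$ independent of $I$. Consequently*

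$$\Psi(h+g)\le\Psi(h)+C_L\|g\|_*.\tag{A.2}$$

*Proof.* Let $A=\{\xi+h\ge0\text{ on }I\}$ and $u(t)=\int r(t-t')\,\mu(dt')$. Take a finite combination $Y=\sum\lambda_l\xi(t_l)$ with $t_l\in I$, and let $g(t)=\operatorname{Cov}(\xi(t),Y)$. The Cameron–Martin formula and (A.1) give

$$E[e^Y\mid A]=\exp\left\{\tfrac12\operatorname{Var}Y+\Psi(h+g)-\Psi(h)\right\}\le\exp\left\{\tfrac12\operatorname{Var}Y+\sum\lambda_lu(t_l)\right\}.$$

Thus, given $A$, the values of $\xi-u$ are subgaussian with variance factor $1$, and its increments are subgaussian with variance factor $|t-t'|$. Put $J=I\cap[i-1,i+2]$. Dudley's bound gives

$$E\left[\max_J|\xi-u|\ \Big|\ A\right]\le C_2,$$

where $C_2$ is an absolute constant.

Suppose that $\mu([i,i+1])\ge e(L+1+2C_2)$. Since $r\ge e^{-1}$ on $[-2,2]$, we have $u\ge L+1+2C_2$ on $J$. By Markov's inequality, $\xi+h\ge1$ on $J$ with conditional probability at least $1/2$. Choose a continuous $\chi$ with $1_{[i,i+1]}\le\chi\le1_{[i-1,i+2]}$. Then

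$$\Psi(h)-\log2\le\Psi(h-\chi)\le\Psi(h)-\mu([i,i+1]).$$

So $\mu([i,i+1])\le\log2$, a contradiction. ∎

**Lemma 4.** *The exponent $\theta$ exists, $0<\theta\le1/2$, and $ce^{-\theta m}\le P(m)\le e^{-\theta m}$.*

*Proof.* Slepian's inequality gives $P(m+m')\ge P(m)P(m')$. So $\theta$ exists and $P(m)\le e^{-\theta m}$. Slepian's comparison with the correlation function $e^{-|t|/2}$ gives $\theta\le1/2$.

For the lower bound, let $w(t)=\sqrt{C_0}\,e^{-|t|/2}$ and let $\zeta$ be an independent standard normal variable. Consider the process $\xi-\zeta w$ on $[-m,0]$ and the process $\xi+\zeta w$ on $[0,m']$. For $t\le0\le t'$, their cross-covariance is $r(t'-t)-w(t)w(t')\le0$.

If $\xi\ge0$ on $[-m,m']$ and $|\zeta|\le1$, then both processes stay above $-w$. Apply Slepian's inequality, and then (A.2) at $h=0$, conditionally on $\zeta$, to each factor. This yields

$$P(m+m')\Pr\{|\zeta|\le1\}\le P(m)P(m')\left(Ee^{C(1+|\zeta|)}\right)^2.$$

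Hence $P(Nm)\le(CP(m))^N$ for all integers $N\ge1$. Letting $N\to\infty$ gives $e^{-\theta m}\le CP(m)$.

Finally, $\operatorname{Cov}(\operatorname{sgn}\xi(0),\operatorname{sgn}\xi(i))=(2/\pi)\arcsin r(i)$ is summable. Chebyshev's inequality for $\sum_{i\le m}\operatorname{sgn}\xi(i)$ shows that $P(m)\to0$. Therefore $\theta>0$. ∎

### A.2. Proof of Lemma 1

Let $\mu$ be a supergradient of $\Psi$ at $0$, with total mass $|\mu|$. We first show that

$$cm\le|\mu|\le Cm,\qquad Q:=\iint r(t-t')\,\mu(dt)\,\mu(dt')\le C|\mu|.\tag{A.3}$$

The upper bounds follow from Lemma 3 and (2.3). For the lower bound, choose a constant $y$ with $\Pr\{\xi\ge-y\text{ on }[0,1]\}\ge e^{-\theta/4}$. By Slepian's inequality, $\Psi(y)\ge-\theta\lceil m\rceil/4\ge-\theta m/2$. Then (A.1) and Lemma 4 give $y|\mu|\ge\Psi(y)-\Psi(0)\ge\theta m/2$.

*Proof of (2.4).* For $s\ge0$ we can write

$$e^{s/2}Z(s,t)=\xi(t)+H(e^s-1,t),$$

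where $H$ is independent of $\xi$ and each $H(\cdot,t)$ is a standard Brownian motion. Let $M(t)=\max_{y\le2m^{-2}}H(y,t)$. For each $t$ it has the law of $\sqrt2\,|\zeta|/m$.

If $Z(s,\cdot)\ge-h$ on $I$ for some $s\in[0,m^{-2}]$, then $\xi+M+2h\ge0$ on $I$. By (A.1), applied conditionally on $M$, this has probability at most

$$P(m)\,e^{2\int h\,d\mu}\,E\exp\int M\,d\mu\le P(m)\,e^{CL}\,E\exp\left(\frac{\sqrt2\,|\mu|\,|\zeta|}m\right)\le C_LP(m).$$

The first inequality uses Lemma 3 and Jensen's inequality for the probability measure $\mu/|\mu|$. The second uses (A.3). Covering $[0,1]$ by $\lceil m^2\rceil$ intervals of length $m^{-2}$ proves (2.4).

*Proof of (2.5).* Let $A_s$ be the event that the conditions in (2.5) hold at time $s$, and let $\Lambda=\int_0^11_{A_s}\,ds$. By Slepian's inequality,

$$E\Lambda=\Pr(A_0)\ge q_L^2\,e^{\Psi(-h)},\qquad q_L=\prod_{i\ge0}\Pr\left\{\min_{[0,1]}\xi\ge L-i/L\right\}.$$

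Every factor of $q_L$ is positive. The complementary probabilities are summable because $E\max_{[0,1]}|\xi|<\infty$. So $q_L>0$. By (A.2) at the point $-h$, we have $\Psi(-h)\ge\Psi(0)-LC_L$. Hence

$$E\Lambda\ge c_LP(m).\tag{A.4}$$

For $0<s\le1$, the pair $(Z(0,\cdot),Z(s,\cdot))$ has the law of $(a\xi+b\eta,\ a\xi-b\eta)$. Here $\eta$ is an independent copy of $\xi$, $b^2=(1-e^{-s/2})/2\ge s/8$, and $a^2=1-b^2$. If both components are nonnegative on $I$, then $\xi\ge b|\eta|$ on $I$. So for $0<\lambda\le b$, (A.1) gives

$$\Pr(A_0\cap A_s)\le Ee^{\Psi(-\lambda|\eta|)}\le P(m)\,Ee^{-\lambda F},\qquad F=\int|\eta|\,d\mu.$$

The mean of $F$ is $\sqrt{2/\pi}\,|\mu|$. If $g$ has Cameron–Martin norm 1, then, because $r\ge0$,

$$\int|g|\,d\mu=\int g\operatorname{sgn}g\,d\mu\le\left(\iint\operatorname{sgn}g(t)\operatorname{sgn}g(t')\,r(t-t')\,d\mu\,d\mu\right)^{1/2}\le\sqrt Q.$$

So $F$ is $\sqrt Q$-Lipschitz in Cameron–Martin directions. Gaussian concentration gives

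$$Ee^{-\lambda F}\le\exp\left(-\lambda\sqrt{2/\pi}\,|\mu|+\lambda^2Q/2\right).$$

Take $\lambda$ to be a sufficiently small constant multiple of $\sqrt s$. By (A.3), $\Pr(A_0\cap A_s)\le P(m)e^{-cm\sqrt s}$. Therefore

$$E\Lambda^2\le2\int_0^1\Pr(A_0\cap A_s)\,ds\le CP(m)/m^2.$$

Together with (A.4), this gives $\Pr\{\Lambda>0\}\ge(E\Lambda)^2/E\Lambda^2\ge c_Lm^2P(m)$. Lemma 4 completes the proof. ∎

### A.3. Proof of Lemma 2

By the theorem of Komlós, Major and Tusnády (1975), there are independent uniform variables $U_i$ and a Brownian sheet $W$ such that

$$\sup_{0\le u\le1}\left|\sum_{i\le n}(1_{\{U_i\le u\}}-u)-W(n,u)+uW(n,1)\right|=O(\log^2n)\qquad\text{a.s.}$$

Take $V_i=G^{-1}(U_i)$. Then, uniformly in $w$,

$$N_n(w)-nG(w)=W(n,G(w))-G(w)W(n,1)+O(\log^2n).$$

Gaussian tail bounds and the Borel–Cantelli lemma give a.s., for large $n$,

$$|W(n,u)-W(n,u')|\le C\sqrt{\log n}\,\big(1+\sqrt{n|u-u'|}\big)\quad(u,u'\in[0,1]),$$

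$$|W(n,w)|\le Cw\sqrt{n\log n}\quad(w\ge1).$$

The first bound uses a grid of mesh $1/n$, and the second uses time inversion.

For $w\le1$, apply the first bound with $u=G(w)$ and $u'=w$, and use (2.6) and $G(w)\le Cw$. For $w>1$, each of $W(n,G(w))$, $W(n,1)$ and $W(n,w)$ is $O(w\sqrt{n\log n})$. This proves (2.7).

Chernoff's bound and the Borel–Cantelli lemma give $nU_{n:k}/k=1+O(\sqrt{k^{-1}\log n})$ a.s., uniformly in $k\ge(\log n)^5$. By (2.6), $V_{n:k}=U_{n:k}(1+O((b_n/n)^\gamma))$ for $a_n\le k\le b_n$. These two facts give (2.8). ∎
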